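\documentclass{article}
\usepackage{a4wide}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newenvironment{pf}{\noindent\textbf{Proof\/}.}{$\Box$ \vspace{1mm}}

\newcommand{\rela}{\mathbf{A}}
\newcommand{\relb}{\mathbf{B}}
\newcommand{\relh}{\mathbf{H}}
\newcommand{\relm}{\mathbf{M}}
\newcommand{\relq}{\mathbf{Q}}
\newcommand{\relt}{\mathbf{T}}
\newcommand{\relw}{\mathbf{W}}
\newcommand{\relx}{\mathbf{X}}
\newcommand{\pow}{\wp}
\newcommand{\csp}{\mathrm{CSP}}
\newcommand{\ind}{\mathrm{Ind}}
\newcommand{\red}{\mathrm{red}}

\begin{document}

\title{A Finite Criterion for Peek Arc Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
Bodirsky and Chen characterized the constraint languages solved by peek arc consistency through an infinite sequence of homomorphism conditions. For finite languages, we replace this sequence by a single condition on an explicit finite structure. Solvability by the algorithm can consequently be decided in doubly exponential time. The criterion extends to finite promise templates. For these we prove that the recognition problem is 2NEXPTIME-complete, and that a test structure of doubly exponential size is unavoidable. We also prove decidability for two classes of infinite-domain languages: first-order reducts of finitely bounded homogeneous structures, and set constraint languages. Finally, we show that polymorphisms do not determine solvability by peek arc consistency, and we characterize the finite languages all of whose primitive positive expansions are solved by it.
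\end{quote}
\end{abstract}

\section{Introduction}

\paragraph{Background.}
In the constraint satisfaction problem $\csp(\relb)$, one is given a finite structure and asks for a homomorphism to the fixed structure $\relb$, the \emph{constraint language}. Consistency algorithms are fast tests for this problem that never reject a satisfiable instance. For each such test one would like to describe the languages on which it is always correct, and to be able to recognize them.

For arc consistency, one theorem does both. The algorithm decides $\csp(\relb)$, for finite $\relb$, exactly when the power set structure $\pow(\relb)$ maps homomorphically to $\relb$~\cite{FV}. \emph{Peek arc consistency (PAC)}, due to Bodirsky and Chen~\cite{BC}, demands more of an instance: each variable must have a value that survives arc consistency once the variable is fixed to it. This test needs quadratic time and linear space. It solves 2-SAT, and also infinite-domain problems from temporal and set reasoning. The main theorem of~\cite{BC} describes its power. Write $\ind(\pow(\relb)^n)$ for the part of $\pow(\relb)^n$ formed by the tuples with a singleton entry. Then
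\begin{equation}\label{eq:bc}
\mbox{PAC decides } \csp(\relb) \iff
\mbox{for all $n$, every finite substructure of } \ind(\pow(\relb)^n) \mbox{ maps to } \relb .
\end{equation}
There is no bound on $n$ here, even when $\relb$ is finite. So~(\ref{eq:bc}) gives a finite certificate when PAC fails, but none when it succeeds.

\paragraph{A finite criterion.}
We remove the quantifier over $n$ from~(\ref{eq:bc}) for all finite languages and for a large class of infinite ones. We also treat \emph{promise templates} $(\rela,\relb)$, where $\rela \to \relb$ and the instances that map to $\rela$ have to be told apart from those that do not map to $\relb$. All signatures are finite. Our results are as follows.

\begin{itemize}
\item For finite $\rela$ we define a finite structure $\relw(\rela)$, whose elements are words without repeated letters. PAC decides a finite template $(\rela,\relb)$ if and only if $\relw(\rela) \to \relb$. In particular, for finite $\relb$, it decides $\csp(\relb)$ if and only if $\relw(\relb) \to \relb$ (Theorem~\ref{thm:finite}).

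\item Suppose that $\relb$ has finitely many orbits of pairs and that $\csp(\relb)$ is defined by a sentence of the logic SNP. Then one computable exponent $n$ and one finite substructure suffice in~(\ref{eq:bc}) (Theorem~\ref{thm:infinite}). Hence solvability by PAC is decidable for first-order reducts of finitely bounded homogeneous structures and for set constraint languages (Corollary~\ref{cor:decidable}). No Ramsey property of the language is assumed.

\item Recognizing the finite languages solved by PAC is in 2EXPTIME. For finite promise templates the problem is 2NEXPTIME-complete, and any replacement for $\relw(\rela)$ in the promise criterion has doubly exponential size in the worst case (Theorems~\ref{thm:upper} and~\ref{thm:hard}).

\item Two finite languages can have the same polymorphisms although PAC solves only one of them (Proposition~\ref{prop:counter}). If we ask that PAC solve \emph{all} primitive positive expansions of a finite language, then $n=2$ suffices in~(\ref{eq:bc}), and the property is characterized by polymorphisms (Theorem~\ref{thm:robust}).
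\end{itemize}
The lower bounds concern promise templates. We do not determine the exact complexity of the recognition problem for a single finite language.

\paragraph{Related work.}
Chen, Dalmau and Gru{\ss}ien~\cite{CDG} placed PAC strictly between arc consistency and singleton arc consistency. Kozik~\cite{Kozik} proved that the latter solves all finite languages of bounded width. Thus the languages solved by either neighbour of PAC can be recognized in the finite case. To our knowledge, no decision procedure was known for PAC itself. An exact characterization need not yield one: Larrauri~\cite{Larrauri} showed that solvability of finite promise templates by the linear and affine relaxations is undecidable.

The closest earlier work in method is that of Zhuk~\cite{Zhuk}, who applies the Hales--Jewett theorem to singleton algorithms. His characterizations ask for polymorphisms of unboundedly many arities, and do not cover PAC. We use the Graham--Rothschild theorem~\cite{GR}. The strategy of making a map canonical by a Ramsey argument, so that it has a finite description, comes from Bodirsky, Pinsker and Tsankov~\cite{BPT}. It has been applied to homomorphisms into finite structures~\cite{Mottet} and to containment for a fragment of SNP~\cite{BPR}. Our hardness proof builds a grid as a product of small factors, following Willard~\cite{Willard} and ten Cate and Dalmau~\cite{CD}. The use of loops that pass arc consistency but constrain a peek goes back to the separating examples in~\cite{CDG}.

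\section{Preliminaries}

\paragraph{Structures.}
Structures are relational, with finite signature and nonempty universe. They are written $\rela,\relb,\ldots$, with universes $A,B,\ldots$, and $\rela \to \relb$ means that a homomorphism exists. We put $[n]=\{1,\ldots,n\}$ and write $\pi_j$ for the $j$th projection. A \emph{polymorphism} of $\relb$ is a homomorphism from a direct power $\relb^n$ to $\relb$. A \emph{pp-expansion} of $\relb$ adds finitely many relations, each defined in $\relb$ by an existentially quantified conjunction of atomic formulas. It has the same polymorphisms as $\relb$.

The elements of $\pow(\rela)$ are the nonempty subsets of $A$. For a symbol $R$ of arity $r$, the relation $R^{\pow(\rela)}$ consists of the tuples $(\pi_1U,\ldots,\pi_rU)$ with $\emptyset \neq U \subseteq R^{\rela}$. Equivalently, $(S_1,\ldots,S_r) \in R^{\pow(\rela)}$ when, for each $j$, every element of $S_j$ is the $j$th entry of a tuple in $R^{\rela} \cap (S_1 \times \cdots \times S_r)$. We say that such a tuple \emph{supports} the element.

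\paragraph{Peek arc consistency.}
Let $\relx$ be a finite structure and $x \in X$. A \emph{peek at $x$} with respect to $\rela$ is a homomorphism $g:\relx \to \pow(\rela)$ with $|g(x)|=1$. If there is a peek at every element, then $\relx$ has the \emph{peek arc consistency condition (PACC)} with respect to $\rela$. This is the condition tested by the algorithm, and it holds whenever $\relx \to \rela$.

\begin{definition}
PAC \emph{decides} the pair $(\rela,\relb)$ if every finite structure that has the PACC with respect to $\rela$ maps homomorphically to $\relb$. It \emph{decides} $\csp(\relb)$ if it decides $(\relb,\relb)$.
\end{definition}

\paragraph{Words.}
A word of length $n$ over $\Sigma$ is a map $w:[n] \to \Sigma$. Its \emph{reduction} $\red(w)$ keeps the first occurrence of each letter and deletes all others. For example, $\red(babca)=bac$. We regard an $r$-tuple of words of equal length as one word over $\Sigma^r$, whose letters are called \emph{columns}. Two observations will be used repeatedly.
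\begin{itemize}
\item[(R1)] If two tuples of words have the same reduction, then so do any two corresponding subtuples, where entries may be repeated or reordered. The reason is that a repeated column is still a repeated column in each subtuple.
\item[(R2)] A word with at most $m$ distinct letters has the same reduction as some word of length exactly $m$. To obtain one, reduce the word and then repeat its last letter.
\end{itemize}

\paragraph{Marked structures.}
A \emph{marked structure} is a finite structure $\relq$ with a nonempty set of \emph{marked} elements. Let $\relq^{[n]}$ be the substructure of $\relq^n$ induced by the words that contain a marked letter. We say that $\relq$ \emph{represents} $\rela$ if, for all finite $\relx$ and $x \in X$, there is a peek at $x$ with respect to $\rela$ exactly when some homomorphism $\relx \to \relq$ sends $x$ to a marked element. A finite $\rela$ is represented by $\relq=\pow(\rela)$ with the singletons marked, and then $\relq^{[n]}=\ind(\pow(\rela)^n)$. In these terms, the argument of~\cite{BC} for~(\ref{eq:bc}) gives the following.

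\begin{lemma}\label{lem:bc}
If $\relq$ represents $\rela$, then PAC decides $(\rela,\relb)$ if and only if $\relq^{[n]} \to \relb$ for all $n$.
\end{lemma}

\begin{pf}
The projections show that $\relq^{[n]}$ has the PACC. Conversely, let $\relx$ have the PACC, with $X=\{x_1,\ldots,x_n\}$. Choose homomorphisms $g_i:\relx \to \relq$ with $g_i(x_i)$ marked. Then $x \mapsto g_1(x)\cdots g_n(x)$ is a homomorphism to $\relq^{[n]}$.
\end{pf}

\paragraph{The dual Ramsey theorem.}
A surjection $f:[n] \to [l]$ is \emph{rigid} if $\min f^{-1}(1)<\cdots<\min f^{-1}(l)$. Compositions of rigid surjections are rigid. Every word $w$ can be written as $\red(w) \circ f$ with $f$ rigid.

\begin{theorem}[Graham and Rothschild~\cite{GR}]\label{thm:gr}
For all $l \leq m$ and $c$ there is a number $N=\mathrm{GR}(l,m,c) \geq m$ with the following property. For every colouring of the rigid surjections $[N] \to [l]$ with $c$ colours, there is a rigid surjection $\rho:[N] \to [m]$ such that the maps $f \circ \rho$, for rigid $f:[m] \to [l]$, all have the same colour.
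\end{theorem}

\section{Algebraic Characterization}

This section treats finite structures. The point is that a homomorphism in~(\ref{eq:bc}) can be chosen to ignore every occurrence of a letter except the first.

\begin{definition}
Let $\rela$ be finite. The elements of $\relw(\rela)$ are the words over the nonempty subsets of $A$ that contain a singleton and repeat no letter. For a symbol $R$ of arity $r$, we define
$$R^{\relw(\rela)}=\{(\red(w_1),\ldots,\red(w_r)) \mid n \geq 1,\ (w_1,\ldots,w_r) \in R^{\ind(\pow(\rela)^n)}\}.$$
\end{definition}

By (R1), it is enough to consider tuples $(w_1,\ldots,w_r)$ without repeated columns. These are repetition-free words over $R^{\pow(\rela)}$, an alphabet of size less than $2^{|R^{\rela}|}$. So $\relw(\rela)$ can be constructed in time doubly exponential in the size of $\rela$, where relations are given as lists of tuples.

\begin{theorem}\label{thm:finite}
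Let $\rela$ and $\relb$ be finite structures with the same signature. PAC decides $(\rela,\relb)$ if and only if $\relw(\rela) \to \relb$. In particular, PAC decides $\csp(\relb)$ if and only if $\relw(\relb) \to \relb$.
\end{theorem}

The proof rests on a lemma about colourings of words.

\begin{lemma}\label{lem:canon}
From positive integers $s,m,c$ one can compute a number $N=N(s,m,c)$ with the following property. If $|\Sigma|=s$ and $\chi$ colours $\Sigma^N$ with $c$ colours, then there is a surjection $\rho:[N] \to [m]$ such that, for $w \in \Sigma^m$, the colour $\chi(w \circ \rho)$ depends only on $\red(w)$.
\end{lemma}

\begin{pf}
Put $N_0=m$ and $N_l=\mathrm{GR}(l,N_{l-1},c^{s^l})$ for $l \in [m]$, and let $N=N_m$. Define the \emph{profile} of a rigid surjection $f:[N] \to [l]$ to be the function $u \mapsto \chi(u \circ f)$ on $\Sigma^l$. For each $l$ there are at most $c^{s^l}$ profiles.

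For $l=m,m-1,\ldots,1$ in turn, colour each rigid surjection $f:[N_l] \to [l]$ by the profile of $f \circ \rho_{l+1} \circ \cdots \circ \rho_m$, and let $\rho_l:[N_l] \to [N_{l-1}]$ be given by Theorem~\ref{thm:gr}. Set $\rho=\rho_1 \circ \cdots \circ \rho_m$. If $f:[m] \to [l]$ is rigid, then so is $f \circ \rho_1 \circ \cdots \circ \rho_{l-1}$. By the choice of $\rho_l$, the profile of $f \circ \rho$ therefore depends only on $l$. Writing $w=\red(w) \circ f$, we see that $\chi(w \circ \rho)$ is the value of this profile at $\red(w)$.

So a suitable $N$ exists. Whether a given number is suitable is a finite question, so one can be found by search.
\end{pf}

\begin{pf} (Theorem~\ref{thm:finite})
$(\Leftarrow)$: For each $n$, the map $\red$ is a homomorphism from $\ind(\pow(\rela)^n)$ to $\relw(\rela)$. Now apply Lemma~\ref{lem:bc}.

$(\Rightarrow)$: Let $\Sigma$ be the universe of $\pow(\rela)$. Choose $m$ to be at least $|\Sigma|$ and at least $|R^{\pow(\rela)}|$ for every symbol $R$, and let $N=N(|\Sigma|,m,|B|)$. Lemma~\ref{lem:bc} provides a homomorphism $\chi:\ind(\pow(\rela)^N) \to \relb$. Extend it arbitrarily to a map $\Sigma^N \to B$, and take $\rho$ from Lemma~\ref{lem:canon}.

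As $\rho$ is onto, composing with $\rho$ changes neither the set of letters of a word nor the set of columns of a tuple. Hence $w \mapsto \chi(w \circ \rho)$ is a homomorphism from $\ind(\pow(\rela)^m)$ to $\relb$. By the choice of $\rho$ it has the form $h \circ \red$, and by (R2) the map $h$ is defined on every element of $\relw(\rela)$.

Consider a tuple in $R^{\relw(\rela)}$. It arises from a tuple of words whose columns lie in $R^{\pow(\rela)}$, so that at most $m$ of them are distinct. By (R2) and (R1), it equals $(\red(w_1),\ldots,\red(w_r))$ for some $(w_1,\ldots,w_r) \in R^{\ind(\pow(\rela)^m)}$. Its image under $h$ thus lies in $R^{\relb}$, and $h$ is a homomorphism.
\end{pf}

The criterion also turns peeks into solutions. This is of interest for promise templates, where no general reduction from search to decision is known.

\begin{corollary}
Fix finite $\rela$ and $\relb$ such that PAC decides $(\rela,\relb)$. Given $\relx$ with the PACC, one can find a homomorphism $\relx \to \relb$ in quadratic time and linear space.
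\end{corollary}

\begin{pf}
Fix $h:\relw(\rela) \to \relb$. Compute peeks $g_1,\ldots,g_n$ at the elements of $\relx$ one after another, each in linear time by arc consistency. For each $x$, store only $\red(g_1(x)\cdots g_i(x))$, which has bounded length. At the end, apply $h$.
\end{pf}

\section{Infinite Domains}

When $\relb$ is infinite, a homomorphism to $\relb$ is no longer a finite colouring. We will colour tuples of words instead, using a logical description of $\csp(\relb)$.

An \emph{SNP sentence} has the form $\exists R_1 \ldots \exists R_e\, \forall x_1 \ldots \forall x_k\, \varphi$. Here the $R_i$ are new relation symbols and $\varphi$ is quantifier-free, with equality and negation allowed. The sentence \emph{defines} $\csp(\relb)$ if its finite models are exactly the finite structures that map to $\relb$.

Let $G$ be a group of automorphisms of $\relb$ with finitely many orbits on $B^2$. Every $\omega$-categorical structure has such a group. Choose representatives $b_1,\ldots,b_l$ of the orbits of $G$ on $B$, and let $G_i$ be the stabilizer of $b_i$. Each $G_i$ has finitely many orbits on $B$. So the nonempty $G_i$-invariant sets induce a finite substructure $\relq_i$ of $\pow(\relb)$. Let $\relq_G$ be the disjoint union of the $\relq_i$, with the element $\{b_i\}$ of each $\relq_i$ marked.

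\begin{theorem}\label{thm:infinite}
Let $G$ be a group of automorphisms of $\relb$ with finitely many orbits on $B^2$, and let $\Phi$ be an SNP sentence defining $\csp(\relb)$. From $|Q_G|$ and $\Phi$ one can compute a number $N$ such that PAC decides $\csp(\relb)$ if and only if $\relq_G^{[N]} \to \relb$.
\end{theorem}

The finite structure $\relq_G^{[N]}$ maps homomorphically to $\ind(\pow(\relb)^N)$. Its image is thus the only substructure that has to be examined in~(\ref{eq:bc}). We need two lemmas.

\begin{lemma}\label{lem:represent}
The marked structure $\relq_G$ represents $\relb$.
\end{lemma}

\begin{pf}
The inclusions give a homomorphism $\relq_G \to \pow(\relb)$ that sends marked elements to singletons. Conversely, let $g$ be a peek at $x$. After applying an element of $G$, we may assume that $g(x)=\{b_i\}$. Put $g'(y)=\bigcup_{\alpha \in G_i}\alpha(g(y))$. The relations of $\pow(\relb)$ are closed under automorphisms of $\relb$ and under coordinatewise unions. So $g'$ is a homomorphism to $\relq_i$, and $g'(x)=\{b_i\}$.
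\end{pf}

\begin{lemma}\label{lem:snp}
Let $\relq$ be a marked structure and $\Phi$ an SNP sentence. From $|Q|$ and $\Phi$ one can compute a number $N$ such that $\relq^{[N]} \models \Phi$ implies $\relq^{[n]} \models \Phi$ for all $n$.
\end{lemma}

\begin{pf}
Write $\Phi$ as above. By adding variables, we may assume that $k$ is at least the arity of every symbol in $\Phi$. The \emph{type} of a tuple is the set of atomic formulas, over these symbols and equality, that it satisfies. Let $c$ bound the number of types of $k$-tuples. Put $m=|Q|^k$ and $N=N(m,m,c)$.

Suppose that $\relq^{[N]}$ has an expansion satisfying $\forall \bar x\,\varphi$. View each word of length $N$ over $Q^k$ as a $k$-tuple of words over $Q$. If all $k$ words belong to $\relq^{[N]}$, colour the tuple by its type in the expansion, and otherwise give it any colour. Take $\rho$ from Lemma~\ref{lem:canon}.

The map $w \mapsto w \circ \rho$ embeds $\relq^{[m]}$ into $\relq^{[N]}$ as an induced substructure. Pulling the relations $R_i$ back along it gives an expansion $\mathbf{C}$ of $\relq^{[m]}$ that satisfies $\forall \bar x\,\varphi$. In $\mathbf{C}$, the type of a $k$-tuple depends only on its reduction. The same holds for shorter tuples, as one sees by repeating their last entry.

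Now fix $n$. Call a tuple $\bar w$ from $\relq^{[m]}$ a \emph{copy} of a tuple $\bar u$ from $\relq^{[n]}$ if $\red(\bar w)=\red(\bar u)$. By (R2), every tuple with at most $k$ entries has a copy. Expand $\relq^{[n]}$ by putting $\bar u$ into $R_i$ when a copy of $\bar u$ lies in $R_i^{\mathbf{C}}$. By the previous paragraph, the choice of copy does not matter.

Let $\bar u$ be a $k$-tuple from $\relq^{[n]}$ and $\bar w$ a copy of it. By (R1), each subtuple of $\bar w$ is a copy of the corresponding subtuple of $\bar u$. So the two tuples agree on all atomic formulas with a symbol $R_i$. They also agree on equalities and on the relations of the original signature, since these depend only on the set of columns. As $\varphi(\bar w)$ holds in $\mathbf{C}$, it follows that $\varphi(\bar u)$ holds in our expansion.
\end{pf}

\begin{pf} (Theorem~\ref{thm:infinite})
By Lemmas~\ref{lem:bc} and~\ref{lem:represent}, PAC decides $\csp(\relb)$ if and only if $\relq_G^{[n]} \models \Phi$ for all $n$. Take $N$ from Lemma~\ref{lem:snp}.
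\end{pf}

We apply the theorem to two classes of languages with finite descriptions.

A countable structure $\relh$ is \emph{homogeneous} if every isomorphism between finite induced substructures extends to an automorphism. It is \emph{finitely bounded} if the finite structures that embed into it are the finite models of a universal sentence $\psi$. A \emph{first-order reduct} $\relb$ of such a structure is described by the signature of $\relh$, the sentence $\psi$, and quantifier-free formulas defining the relations of $\relb$ in $\relh$. We take it as given that $\psi$ describes a homogeneous structure. All languages first-order definable in $(\mathbb{Q},<)$ are examples.

A \emph{set constraint language} (see~\cite{BH}) is described by quantifier-free formulas that define its relations in the countable atomless Boolean algebra.

\begin{corollary}\label{cor:decidable}
Given a first-order reduct $\relb$ of a finitely bounded homogeneous structure, or a set constraint language $\relb$, described as above, one can decide whether PAC decides $\csp(\relb)$.
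\end{corollary}

\begin{pf}
Let $G$ be the automorphism group of $\relh$ or of the Boolean algebra. It suffices to compute $\relq_G$ and $\Phi$, since we can then evaluate $\Phi$ on the finite structure $\relq_G^{[N]}$.

In the first case, the orbits of $r$-tuples correspond to the atomic types of $r$-tuples in models of $\psi$ with at most $r$ elements. In the second case they correspond to the nonempty subsets of $\{0,1\}^r$: the \emph{pattern} of a tuple records which of its $2^r$ minterms are nonzero. In both cases we can list the orbits, pass to subtuples, and test membership in the relations of $\relb$. An element of $\relq_i$ is given by a set of orbits of pairs of the form $(b_i,b)$. Whether $(S_1,\ldots,S_r) \in R^{\relq_i}$ is decided by searching, for each orbit in each $S_j$, for a supporting tuple $\bar t$ among the finitely many orbits of tuples $(b_i,\bar t)$. So $\relq_G$ is computable.

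In the first case, $\Phi$ guesses an equivalence relation and relations in the signature of $\relh$ that are invariant under it. It states that the quotient satisfies $\psi$, and that each constraint satisfies its defining formula in the quotient.

In the second case, a map from a finite set $X$ to the algebra has a pattern $\emptyset \neq \Omega \subseteq \{0,1\}^X$. Every such $\Omega$ occurs, and the pattern of the image of a tuple $\bar x$ is $\{\omega(\bar x) \mid \omega \in \Omega\}$. Hence $\relx \to \relb$ if and only if one can choose
\begin{itemize}
\item for each constraint $\bar x \in R^{\relx}$, the pattern $\Omega_{R,\bar x}$ of some tuple in $R^{\relb}$, and
\item for each such constraint and each $\beta \in \Omega_{R,\bar x}$, a map $\omega:X \to \{0,1\}$ with $\omega(\bar x)=\beta$ and with $\omega(\bar y) \in \Omega_{S,\bar y}$ for all constraints $\bar y \in S^{\relx}$.
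\end{itemize}
For sufficiency, let $\Omega$ consist of the chosen maps (the case without constraints is trivial). For each $r$-ary $R$ and each $\beta \in \{0,1\}^r$, these choices are encoded by one relation of arity $r$ and one of arity $r+1$. The conditions on these relations are universal, so we obtain an SNP sentence.
\end{pf}

\section{Complexity of Recognition}

We return to finite structures, and begin with the case $\rela=\relb$. Here PAC can be used to test its own criterion. This kind of self-reduction is familiar from other recognition problems~\cite{CL}.

\begin{theorem}\label{thm:upper}
Given a finite structure $\relb$, one can decide in deterministic doubly exponential time whether PAC decides $\csp(\relb)$.
\end{theorem}

\begin{pf}
Solvability by PAC is invariant under homomorphic equivalence~\cite{BC}. After an exponential-time computation we may thus assume that $\relb$ is a core, meaning that all its endomorphisms are automorphisms. Let $\relb'$ be the expansion of $\relb$ by all relations $\{b\}$ with $b \in B$.

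Suppose that PAC decides $\csp(\relb)$, and let $h:\relw(\relb) \to \relb$. Applying $h$ to one-letter words gives an endomorphism $\alpha(b)=h(\{b\})$, which is an automorphism. The relation of $\relw(\relb')$ that corresponds to $\{b\}$ contains only the one-letter word $\{b\}$. So $\alpha^{-1} \circ h$ is a homomorphism $\relw(\relb') \to \relb'$, and PAC decides $\csp(\relb')$.

The algorithm constructs $\relw(\relb)$ and treats it as an instance of $\csp(\relb')$. For each element in turn, it adds a constraint fixing the value of that element, chosen so that the PACC with respect to $\relb'$ holds. It accepts if such a choice is always available and the resulting map is a homomorphism. If PAC decides $\csp(\relb)$, then by the previous paragraph the instance stays satisfiable throughout, and the algorithm accepts. If the algorithm accepts, then $\relw(\relb) \to \relb$ and Theorem~\ref{thm:finite} applies. The search takes time polynomial in the sizes of $\relw(\relb)$ and $\relb$.
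\end{pf}

For promise templates we can show that Theorem~\ref{thm:finite} gives the right complexity.

\begin{theorem}\label{thm:hard}
\begin{enumerate}
\item Given finite structures $\rela \to \relb$, it is 2NEXPTIME-complete to decide whether PAC decides $(\rela,\relb)$. Hardness holds for relations of arity at most three.
\item For each $n$ there is a structure $\rela$, with $O(n^2)$ elements and $O(n)$ relations of arity at most three, that has the following property. If a structure $\relw'$ maps to exactly those finite $\relb$ for which PAC decides $(\rela,\relb)$, then $|W'| \geq 2^{2^n}$.
\end{enumerate}
\end{theorem}

The proof passes through products of exponentially many automata. An \emph{automaton family} consists of a prime $p$ written in unary, a finite set $D$ of states, a start state $d_0$, and a finite alphabet. Each letter $\lambda$ comes with an index $i_\lambda \in [p]$ and a partial function $\delta_\lambda:D \times \{0,1\} \to D$. Every $a \in \{0,1\}^p$ defines a partial deterministic automaton $M_a$, in which $\lambda$ leads from $d$ to $\delta_\lambda(d,a_{i_\lambda})$.

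The \emph{product} of the family runs all $M_a$ simultaneously. Its states are tuples $\mu=(\mu_a)_a$, and it can read a letter when every $M_a$ can. Let $\iota$ be its start state. Let $\relm$ be the structure on the states reachable from $\iota$, with a binary relation $E_\lambda$ for the transitions under each letter $\lambda$.

\begin{lemma}\label{lem:product}
The following problem is 2NEXPTIME-hard: given an automaton family, a finite structure $\relt$ and $t_0 \in T$, decide whether some homomorphism $\relm \to \relt$ sends $\iota$ to $t_0$. Moreover, for each $n$ there is a family in which $p$, $|D|$ and the number of letters are $O(n)$, while $|M| \geq 2^{2^n}$.
\end{lemma}

\begin{pf}
The following tiling problem is 2NEXPTIME-hard; see~\cite[Theorem~3]{Tiling}. The input consists of $n$ in unary, a finite set $\Theta$ of tiles, relations $H,V \subseteq \Theta^2$, a tile $t_0$, and a set of permitted tiles for each of the four sides of a square. With $K=2^{2^n}$, the task is to tile $\{0,\ldots,K-1\}^2$ with $t_0$ at $(0,0)$, horizontal neighbours in $H$, vertical neighbours in $V$, and permitted tiles along the sides.

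Let $p$ be the least prime above $n$. For $a \in \{0,1\}^p$, let $\nu(a)$ be the number with binary digits $a_1 \cdots a_n$. The automata have \emph{resting} states $(u,v) \in \{0,1\}^2$, with $d_0=(0,0)$. They also have intermediate states $(u,v,e,j,\gamma)$, where $e \in \{H,V\}$ is a direction, $1 \leq j<n$, and $\gamma \in \{<,=,>\}$. There are letters $(e,j,c)$ for $j \in [n]$ and $c \in \{0,1\}$, and the index of $(e,j,c)$ is $j$.

Starting in a resting state, $M_a$ reads a block $(e,1,k_1)\cdots(e,n,k_n)$, and admits no other letters inside the block. It uses $\gamma$ to compare $\nu(a)$, digit by digit, with the number $k$ whose digits are $k_1 \cdots k_n$. The last letter leads to a resting state. If $e=H$, it changes $u$ from $1$ to $0$ when $\nu(a)<k$, changes $u$ from $0$ to $1$ when $\nu(a)=k$, and keeps $u$ when $\nu(a)>k$. The transition is undefined if $u$ does not have the required old value. If $e=V$, the same is done to $v$. Four further \emph{side letters}, of index $1$, leave a resting state unchanged. They are defined when $u=0$, $u=1$, $v=0$ and $v=1$, respectively.

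Identify $(\xi,\eta) \in \{0,\ldots,K-1\}^2$ with the product state in which $\mu_a$ consists of the bits of weight $2^{\nu(a)}$ of $\xi$ and $\eta$. From this state, the block for $H$ and $k$ can be read exactly when the lowest zero bit of $\xi$ has weight $2^k$, and it leads to $(\xi+1,\eta)$. Blocks for $V$ increment $\eta$ in the same way. The side letters give loops exactly along the four sides. So the resting states of $\relm$ are the $K^2$ points of the square, and each intermediate state of $\relm$ determines a tuple $(\xi,\eta,e,j)$.

Let $T$ consist of the tiles and the triples $(t,e,j)$ with $t \in \Theta$ and $1 \leq j<n$. Read $(t,e,0)$ as $t$. For $j<n$, the letter $(e,j,c)$ relates $(t,e,j-1)$ to $(t,e,j)$. The letter $(e,n,c)$ relates $(t,e,n-1)$ to every tile $t'$ with $(t,t') \in e$. Each side letter has loops at the tiles permitted on its side. A homomorphism $\relm \to \relt$ sending $\iota$ to $t_0$ restricts to a tiling on the resting states. Conversely, a tiling $\tau$ extends to such a homomorphism by sending each intermediate state to $(\tau(\xi,\eta),e,j)$.
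\end{pf}

\paragraph{The template.}
Fix an automaton family, a structure $\relt$ and $t_0 \in T$. Addition on $[p]$ is modulo $p$. Put
$$Y=[p] \times \{0,1\} \times D, \qquad Y_0=[p] \times \{0,1\} \times \{d_0\}, \qquad \Gamma_a=\{(i,a_i) \mid i \in [p]\}.$$
The set $\Gamma_a \times \{d\}$ will stand for the state $d$ of $M_a$. The structure $\rela$ has universe $Y \cup \{*\}$ and the relations
\begin{align*}
C &= \{(*,*)\} \cup \{((i,b,d),(i+1,b',d)) \mid (i,b,d) \in Y,\ b' \in \{0,1\}\},\\
L &= (\{*\} \times Y_0) \cup (Y_0 \times \{*\}),\\
J_j &= \{(*,*,*)\} \cup \{(y,*,y) \mid y \in Y_0 \setminus \{(j,1,d_0)\}\}\\
&\qquad \cup \{(*,y,y) \mid y \in Y_0 \setminus \{(j,0,d_0)\}\} \qquad (j \in [p]),\\
O &= \{*\} \cup Y_0,\\
E_\lambda &= \{(*,*)\} \cup \{((i,b,d),(i,b,\delta_\lambda(d,c))) \mid \delta_\lambda(d,c) \mbox{ is defined, and } c=b \mbox{ if } i=i_\lambda\}.
\end{align*}
The universe of $\relb$ is $([p] \cup \{\infty\}) \times \{-1,0,\ldots,p\} \times (T \cup \{\bot\})$. We write $z(x)$, $\ell(x)$ and $t(x)$ for the three components of $x$, and set $\infty+1=\infty$. The relations of $\relb$ are defined by the following conditions.
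\begin{center}
\begin{tabular}{ll}
$C(x,y)$: & $z(y)=z(x)+1$.\\
$L(x,y)$: & If $z(x)=\infty$, then $\ell(y) \geq 0$.\\
$J_j(x,x',y)$: & If $\ell(x) \geq j-1$ and $\ell(x') \geq j-1$, then $\ell(y) \geq j$.\\
$O(x)$: & If $\ell(x)=p$, then $t(x)=t_0$.\\
$E_\lambda(x,y)$: & If $t(x) \neq \bot$ and $z(y)=\infty$, then $(t(x),t(y)) \in E_\lambda^{\relt}$.
\end{tabular}
\end{center}
Both structures can be built in polynomial time, and $\rela$ does not depend on $\relt$.

The map given by $* \mapsto (\infty,-1,\bot)$ and $(i,b,d) \mapsto (i,0,\bot)$ is a homomorphism $\rela \to \relb$. Indeed, it visibly preserves $C$ and $L$, and it makes the premises of the other three conditions false. For $J_j$, this is because each tuple has $*$ among its first two entries.

\begin{lemma}\label{lem:witness}
There is a finite structure $\relx_0$ with $M \subseteq X_0$, depending only on the automaton family, that has the PACC with respect to $\rela$ and has the following property. For every homomorphism $\relx_0 \to \relb$, the third component restricts to a homomorphism $\relm \to \relt$ sending $\iota$ to $t_0$.
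\end{lemma}

\begin{pf}
Start with $\relm$. Add all binary strings of length at most $p$, identifying the empty string with $\iota$, and add an element $x_a$ for each $a \in \{0,1\}^p$. Put $(0s,1s,s)$ into $J_j$ for each string $s$ of length $p-j$. Put each pair $(x_a,a)$ into $L$, and put $\iota$ into $O$. Finally, put a $C$-loop on each $x_a$ and on each state in $M$.

Sending each $x_a$ to $Y_0$ and everything else to $\{*\}$ is a homomorphism to $\pow(\rela)$. It is a peek at every element other than the $x_a$. To obtain a peek at $x_a$, send
\begin{itemize}
\item $x_a$ to $\{*\}$, and every other $x_{a'}$ to $Y_0$;
\item each suffix of $a$ to $\Gamma_a \times \{d_0\}$, and every other string to $\{*\}$;
\item each $\mu \in M$ to $\Gamma_a \times \{\mu_a\}$.
\end{itemize}
The last two rules agree at $\iota$. The map preserves $C$, because $\{*\}$, $Y_0$ and all sets $\Gamma_a \times \{d\}$ carry $C$-loops in $\pow(\rela)$. It preserves $J_j$, because $(j,1-a_j) \notin \Gamma_a$. It preserves $E_\lambda$, as one sees by taking $c=a_{i_\lambda}$ for every $i$. The relations $L$ and $O$ are immediate.

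Now consider a homomorphism $\relx_0 \to \relb$. The loops force $z=\infty$ on each $x_a$ and on $M$. By $L$, we have $\ell \geq 0$ on the strings of length $p$. By induction using $J_j$, we have $\ell \geq j$ on the strings of length $p-j$. Thus $\ell(\iota)=p$, and $O$ gives $t(\iota)=t_0$. Every state of $\relm$ is reachable from $\iota$, so the conditions for $E_\lambda$ show that $t$ is a homomorphism $\relm \to \relt$.
\end{pf}

\begin{lemma}\label{lem:sound}
If there is a homomorphism $\theta:\relm \to \relt$ with $\theta(\iota)=t_0$, then PAC decides $(\rela,\relb)$.
\end{lemma}

\begin{pf}
Let $\relx$ have the PACC with respect to $\rela$. We define the components $z$, $\ell$ and $t$ of a homomorphism $\relx \to \relb$ in turn. Throughout, $g$ ranges over the homomorphisms $\relx \to \pow(\rela)$.

\emph{The component $z$.} The net length of a walk in $C^{\relx}$ is the number of edges traversed forwards minus the number traversed backwards. Call $x$ \emph{twisted} if it lies on a closed walk whose net length is not divisible by $p$. This depends only on the connected component of $x$ in $C^{\relx}$. Put $z=\infty$ on twisted elements. On every other component, let $z(x)$ be the net length modulo $p$ of a walk to $x$ from a fixed base point. Then the condition for $C$ holds.

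Following supporting tuples around a closed walk shifts the index $i$ by the net length of the walk and keeps the state. As $p$ is prime, we obtain the following for every twisted $x$:
\begin{equation}\label{eq:twist}
\mbox{if } (i,b,d) \in g(x), \mbox{ then for each } i' \in [p] \mbox{ there is } b' \mbox{ with } (i',b',d) \in g(x).
\end{equation}
In particular, a peek at a twisted element sends it to $\{*\}$.

\emph{The component $\ell$.} For $0 \leq j \leq p$, let $S_{a,j}=\{(i,b,d_0) \in Y_0 \mid i>j \mbox{ or } b=a_i\}$. These sets decrease from $S_{a,0}=Y_0$ to $S_{a,p}=\Gamma_a \times \{d_0\}$. Let $\ell(x)$ be the largest $j$ such that for every $a \in \{0,1\}^p$ there is a $g$ with $g(x) \subseteq S_{a,j}$. If there is no such $j$, let $\ell(x)=-1$.

Suppose that $(x,y) \in L^{\relx}$ and $x$ is twisted. A peek $g$ at $x$ has $g(x)=\{*\}$, and so $g(y) \subseteq Y_0$. Hence $\ell(y) \geq 0$.

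Suppose that $(x,x',y) \in J_j^{\relx}$ with $\ell(x),\ell(x') \geq j-1$, and fix $a$. If $a_j=0$, choose $g$ with $g(x) \subseteq S_{a,j-1}$. Since $* \notin g(x)$, the definition of $J_j$ gives $g(y) \subseteq g(x) \setminus \{(j,1,d_0)\} \subseteq S_{a,j}$. If $a_j=1$, argue in the same way with $x'$. Hence $\ell(y) \geq j$.

\emph{The component $t$.} A \emph{route} to $x_q$ with label $\lambda_1 \cdots \lambda_q$, where $q \geq 0$, is a sequence $x_0,\ldots,x_q$ such that $x_0 \in O^{\relx}$ and $\ell(x_0)=p$, and such that for each $j \in [q]$ the element $x_j$ is twisted and $(x_{j-1},x_j) \in E_{\lambda_j}^{\relx}$. We claim the following.
\begin{quote}
If $g(x_j) \subseteq \Gamma_a \times D$ for some element $x_j$ of a route, then $M_a$ can read the label of the route, and $g(x_q) \subseteq \Gamma_a \times \{d\}$, where $d$ is the state that $M_a$ reaches.
\end{quote}
The relations $E_\lambda^{\rela}$ pair $*$ only with itself and preserve the first two components on $Y$. So the inclusion in $\Gamma_a \times D$ spreads along the route in both directions. Since $x_0 \in O^{\relx}$, we get $g(x_0) \subseteq \Gamma_a \times \{d_0\}$. Assume inductively that $g(x_{j-1}) \subseteq \Gamma_a \times \{d\}$, and put $i=i_{\lambda_j}$. Let $d'$ be any state occurring in $g(x_j)$. By~(\ref{eq:twist}), we have $(i,a_i,d') \in g(x_j)$. The only possible partner of this element in $g(x_{j-1})$ is $(i,a_i,d)$. Therefore $\delta_{\lambda_j}(d,a_i)$ is defined and equals $d'$. This proves the claim.

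Consider a route to $y$. Its first element has $\ell=p$, so for each $a$ there is a homomorphism $g_a$ to which the claim applies. The product can thus read the label of the route. It reaches a state $\mu \in M$ with $g_a(y) \subseteq \Gamma_a \times \{\mu_a\}$ for all $a$. Suppose that a second route to $y$ leads to the state $\mu'$. Since $g_a(y) \subseteq \Gamma_a \times D$, the claim applies to $g_a$ and the second route as well, and gives $g_a(y) \subseteq \Gamma_a \times \{\mu'_a\}$. As $g_a(y)$ is nonempty, $\mu'=\mu$.

We may therefore define $t(y)=\theta(\mu)$ if there is a route to $y$, and $t(y)=\bot$ otherwise. The condition for $O$ holds because of the routes with $q=0$. The condition for $E_\lambda$ holds because a route to $x$ can be extended along an $E_\lambda$-edge to any twisted $y$.
\end{pf}

\begin{pf} (Theorem~\ref{thm:hard})
(1): For membership, construct $\relw(\rela)$ and guess a homomorphism to $\relb$. For hardness, Lemmas~\ref{lem:witness} and~\ref{lem:sound} show that PAC decides the template above exactly when some homomorphism $\relm \to \relt$ sends $\iota$ to $t_0$. Now use Lemma~\ref{lem:product}.

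(2): Take the family from the second part of Lemma~\ref{lem:product}, and build $(\rela,\relb)$ with $\relt=\relm$ and $t_0=\iota$. We may assume that $\relw'$ is finite. Since $\relw' \to \relw'$, PAC decides $(\rela,\relw')$, and so there is a homomorphism $f:\relx_0 \to \relw'$. By Lemma~\ref{lem:sound}, there is also a homomorphism $h:\relw' \to \relb$. By Lemma~\ref{lem:witness}, the third component of $h \circ f$ restricts to an endomorphism of $\relm$ that fixes $\iota$. This is the identity, because $\relm$ is deterministic and all its states are reachable. So $f$ is injective on $M$.
\end{pf}

\section{Robustness}

The criterion of Theorem~\ref{thm:finite} refers to the relations of $\relb$, and one might hope for a version that refers only to its polymorphisms. We show that there is none. An early version of~\cite{BC} asserted that solvability by PAC passes to all pp-expansions. The revised version asserts this only for intersections, products with the universe, and equality. The omitted case, projection, does indeed fail. Our example uses the relation $E$ from~\cite[Theorem~20]{CDG}.

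\begin{prop}\label{prop:counter}
There is a finite structure $\relb$ such that PAC decides $\csp(\relb)$, but does not decide the CSP of the expansion of $\relb$ by a projection of one of its relations.
\end{prop}

\begin{pf}
Let $P=\{0,1,2\}^2 \setminus \{(0,0)\}$. The structure $\relb$ has universe $\{0,1,2\} \cup P$ and relations
$$E=\{(0,0),(1,2),(2,1)\}, \qquad R=\{(u,v,(u,v)) \mid (u,v) \in P\}.$$
For a word $w$ over the nonempty subsets of $\{0,1,2\}$, let $\phi(w)$ be the element of its first letter that equals $\{1\}$ or $\{2\}$. If there is no such letter, let $\phi(w)=0$.

Define $h$ on $\ind(\pow(\relb)^n)$ as follows. If all letters of $w$ are subsets of $\{0,1,2\}$, let $h(w)=\phi(w)$. If all are subsets of $P$, let $h(w)=(\phi(\pi_1w),\phi(\pi_2w))$, with the projections applied letter by letter. This pair lies in $P$, because $w$ has a letter $\{(u,v)\}$ with $(u,v) \neq (0,0)$. The remaining words occur in no relation and are mapped arbitrarily. The map $h$ preserves $R$ by construction. It preserves $E$ because $\phi$ commutes with exchanging $1$ and $2$. By Lemma~\ref{lem:bc}, PAC decides $\csp(\relb)$.

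Now add the projection of $R$ to its first two coordinates, which is $P$. The instance $E(x,x) \wedge E(y,y) \wedge P(x,y)$ has no solution. However, sending $(x,y)$ to $(\{0\},\{1,2\})$ is a peek at $x$, and the symmetric map is a peek at $y$.
\end{pf}

The finite languages for which PAC survives every pp-expansion do have a description by polymorphisms. Call an operation $f(x_1,\ldots,x_m,y_1,\ldots,y_m)$ \emph{peek-symmetric} if, whenever one of the sets $\{x_1,\ldots,x_m\}$ and $\{y_1,\ldots,y_m\}$ is a singleton, its value depends only on this ordered pair of sets. The condition is similar in spirit to the palette symmetry of~\cite{Zhuk}, but involves just two blocks.

\begin{theorem}\label{thm:robust}
For a finite structure $\relb$, the following are equivalent.
\begin{enumerate}
\item PAC decides $\csp(\relb')$ for every pp-expansion $\relb'$ of $\relb$.
\item $\ind(\pow(\relb')^2) \to \relb'$ for every pp-expansion $\relb'$ of $\relb$.
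\item $\relb$ has a peek-symmetric polymorphism of arity $2m$ for every $m$.
\end{enumerate}
\end{theorem}

\begin{pf}
$(1 \Rightarrow 2)$: This follows from Lemma~\ref{lem:bc}.

$(2 \Rightarrow 3)$: Let $I$ be the set of tuples $s=(\bar x,\bar y) \in B^m \times B^m$ in which $\bar x$ or $\bar y$ is constant. Let $R \subseteq B^I$ consist of the restrictions to $I$ of the $2m$-ary polymorphisms. This relation is defined by the conjunction of all constraints of $\relb^{2m}$, with the elements outside $I$ existentially quantified. Let $\relb'$ be the expansion by $R$, and let $h:\ind(\pow(\relb')^2) \to \relb'$.

For $s \in I$, put $w_s=(\{x_1,\ldots,x_m\},\{y_1,\ldots,y_m\})$. The first $m$ projections and the last $m$ projections give two subsets of $R$. They witness that $(w_s)_{s \in I}$ lies in the relation $R$ of $\ind(\pow(\relb')^2)$. So some polymorphism $f$ satisfies $f(s)=h(w_s)$ for all $s \in I$, and this $f$ is peek-symmetric.

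$(3 \Rightarrow 1)$: Condition 3 is inherited by pp-expansions, so it suffices to show that PAC decides $\csp(\relb)$. Let $c \geq 2$ bound $|B|$ and the sizes of all relations of $\relb$. Put $q=|B| \cdot 4^{|B|}$ and $m=c^{q+2}$, and let $f$ be a peek-symmetric polymorphism of arity $2m$.

Let $1 \leq k \leq c^{q+1}$, and let $S,T$ be nonempty subsets of $B$, or of one relation of $\relb$. Define $F_k(S,T)$ to be the set of all values $f(\bar x,\bar y)$, where $\bar x \in S^m$ lists each element of $S$ at least $k$ times and $\bar y \in T^m$ lists each element of $T$ at least $k$ times. On tuples, $f$ acts coordinatewise. These sets are nonempty, and they can only shrink as $k$ grows. The sum of $|F_k(S,T)|$ over all nonempty $S,T \subseteq B$ is at most $q$. So there is a $k \in \{1,c,\ldots,c^q\}$ such that $F_k$ and $F_{ck}$ agree on subsets of $B$.

For nonempty $U,V \subseteq R^{\relb}$ we have $F_k(U,V) \subseteq R^{\relb}$ and, for each coordinate $j$,
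$$F_{ck}(\pi_jU,\pi_jV) \subseteq \pi_jF_k(U,V) \subseteq F_k(\pi_jU,\pi_jV).$$
The second inclusion is obtained by projecting lists of tuples. For the first, note that at most $c$ tuples of $U$ have a given $j$th entry. So $ck$ occurrences of that entry can be lifted to tuples of $U$ in such a way that each of these tuples is used at least $k$ times. The same holds for $V$.

By the choice of $k$, both inclusions are equalities. Hence $F_k$ is a homomorphism $\pow(\relb)^2 \to \pow(\relb)$. By peek symmetry, $F_k(S,T)$ is a singleton whenever $S$ or $T$ is. It follows that
$$(S_1,\ldots,S_n) \mapsto F_k(S_1,F_k(S_2,\ldots F_k(S_{n-1},S_n)\ldots))$$
maps $\ind(\pow(\relb)^n)$ homomorphically into the singletons of $\pow(\relb)$. These induce a copy of $\relb$, and Lemma~\ref{lem:bc} completes the proof.
\end{pf}

\small
\begin{thebibliography}{99}

\bibitem{BPR}
A.~Barsukov, M.~Pinsker, and J.~Rydval.
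Containment and FO-rewritability for guarded monotone strict NP.
arXiv:2310.01254.

\bibitem{BC}
M.~Bodirsky and H.~Chen.
Peek arc consistency.
\emph{Theoretical Computer Science}, 411, 2010. arXiv:0809.0788.

\bibitem{BH}
M.~Bodirsky and M.~Hils.
Tractable set constraints.
\emph{Journal of Artificial Intelligence Research}, 45, 2012.

\bibitem{BPT}
M.~Bodirsky, M.~Pinsker, and T.~Tsankov.
Decidability of definability.
\emph{Journal of Symbolic Logic}, 78, 2013.

\bibitem{CD}
B.~ten Cate and V.~Dalmau.
The product homomorphism problem and applications.
In \emph{Proceedings of ICDT}, 2015.

\bibitem{CDG}
H.~Chen, V.~Dalmau, and B.~Gru{\ss}ien.
Arc consistency and friends.
\emph{Journal of Logic and Computation}, 23, 2013. Theorem numbers refer to arXiv:1104.4993.

\bibitem{CL}
H.~Chen and B.~Larose.
Asking the metaquestions in constraint tractability.
\emph{ACM Transactions on Computation Theory}, 9, 2017.

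\bibitem{FV}
T.~Feder and M.~Y. Vardi.
The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory.
\emph{SIAM Journal on Computing}, 28, 1998.

\bibitem{GR}
R.~L. Graham and B.~L. Rothschild.
Ramsey's theorem for $n$-parameter sets.
\emph{Transactions of the American Mathematical Society}, 159, 1971.

\bibitem{Kozik}
M.~Kozik.
Solving CSPs using weak local consistency.
\emph{SIAM Journal on Computing}, 50, 2021.

\bibitem{Larrauri}
A.~Larrauri.
Ineffectiveness for search and undecidability of PCSP meta-problems.
arXiv:2504.04639.

\bibitem{Mottet}
A.~Mottet.
Algebraic and algorithmic synergies between promise and infinite-domain CSPs.
arXiv:2501.13740.

\bibitem{Tiling}
F.~Schwarzentruber.
The complexity of tiling problems.
arXiv:1907.00102.

\bibitem{Willard}
R.~Willard.
Testing expressibility is hard.
In \emph{Proceedings of CP}, 2010.

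\bibitem{Zhuk}
D.~Zhuk.
Singleton algorithms for the constraint satisfaction problem.
arXiv:2509.18434.

\end{thebibliography}

\end{document}
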